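\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Regret}

\title{Optimal Regret for Diversified Interactive Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diversified interactive recommender displays $s$ items at a time and learns a
$d$-dimensional preference vector from the responses. For the determinantal model
DC$^2$B of Liu et al.\ (2019), the stated Bayesian regret of Thompson sampling is of
order $d\sqrt T(\alpha s+\ln dT)$, where $\alpha$ is the weight on item quality. In
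this paper, we determine the optimal regret in that model up to universal constants.
Let $\ell\asymp\ln(e+\alpha^2s^2T/d^2)$, and suppose that $\alpha\ge1$, $s\le d/2$
and $d\gtrsim\ln(2\alpha s)$. When the agent observes both signals of the model,
namely the clicks and the noisy reward, the minimax regret is
\[
\Theta\Big(\min\Big\{T,\ d\sqrt{T\ell}+\frac{\alpha^2sd^2}{\ln(2\alpha s)}\Big\}\Big)
\]
at every horizon $T$. Thus $\alpha$ and $s$ enter the leading term only through a
logarithm. With clicks alone, the minimax regret is
$\Theta(\min\{T,\alpha d\sqrt{sT\ell}\})$. The Bayesian regret of Thompson sampling
meets both rates for every prior. With the reward alone, every policy can be forced
to suffer linear regret for exponentially many trials.
\end{abstract}

\section{Introduction}
Interactive recommender systems learn a user's preferences while serving that user.
Lists of nearly identical items are of little use, so such systems should value
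diversity as well as relevance. Liu, Xiao, Wu, Miao and Zhang~\cite{dc2b} formalized
this task as the Diversified Contextual Combinatorial Bandit (DC$^2$B). There, the
value of a set of items is the product of their click probabilities and the weight of
the set under a determinantal point process (DPP)~\cite{kulesza}. Their main theorem
states that, for sufficiently large $T$, Thompson sampling has Bayesian regret
\begin{equation}\label{eq:old}
O\big(d\ln(\alpha se^{2\alpha s}T\sqrt d)\sqrt T\big).
\end{equation}

The logarithm in \eqref{eq:old} contains the term $2\alpha s$, so the bound is linear
in both $\alpha$ and $s$. Later work on combinatorial logistic bandits~\cite{clogb}
gives a leading term $\widetilde O(\alpha d\sqrt{sT})$ for $\alpha\ge1$, which is
still polynomial in both. In addition, the model of \cite{dc2b} has two feedback
signals. Its algorithm is updated with the clicks on individual items, whereas its
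regret analysis uses a noisy observation of the value of the whole set. It has not
been clear what each signal contributes.

In this paper, we show that the two signals are complementary. Clicks locate the
preference vector coarsely, even where the reward is nearly flat. After that, the
reward is close to linear and measures exactly the quantity being optimized. The
polynomial cost in $\alpha$ and $s$ is then paid only once, as an additive burn-in
term. Table~\ref{tab:rates} lists the resulting rates.

Our contributions are the following: (1) we prove a regret bound for Thompson sampling
whose leading term is $d\sqrt{T\ell}$, valid for every prior and every horizon;
(2) we prove a lower bound that matches the leading term and the burn-in term,
including their logarithms; (3) we find the optimal rate for clicks alone, and give an
exponential lower bound for the reward alone; (4) we show that a prior-free policy
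attains the same upper bounds for each fixed preference vector.

\begin{table}[h]
\centering\small
\caption{Regret for $\alpha\ge1$, $s\le d/2$ and $d\gtrsim\ln(2\alpha s)$. All entries
are capped at $T$.}\label{tab:rates}
\begin{tabular}{|l|c|c|}\hline
Feedback & Best earlier upper bound & This paper\\\hline
Clicks and reward & $\widetilde O(\alpha d\sqrt{sT})$ \cite{clogb}
 & $\Theta\big(d\sqrt{T\ell}+\alpha^2sd^2/\ln(2\alpha s)\big)$\\\hline
Clicks only & $\widetilde O(\alpha d\sqrt{sT})$ \cite{clogb}
 & $\Theta\big(\alpha d\sqrt{sT\ell}\big)$\\\hline
Reward only & \eqref{eq:old}, stated for large $T$ (see Section~\ref{sec:disc})
 & $\Omega\big(e^{c\min\{d,\alpha s\}}\big)$\\\hline
\end{tabular}
\end{table}

\section{Related Work}
\textbf{Diversified and Combinatorial Bandits.}
\cite{qin} introduces contextual combinatorial bandits for diversified
recommendation, and \cite{takemura} proves the rate $\widetilde\Theta(d\sqrt{sT}+ds)$
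for additive linear rewards. Apart from \cite{dc2b}, the closest work is \cite{clogb}.
It treats logistic clicks and monotone rewards that are $B_1$-Lipschitz in the click
probabilities, with leading term $\widetilde O(B_1d\sqrt{sT})$. The DC$^2$B reward,
capped at one, has $B_1=O(1+\alpha)$. That paper also removes $\sqrt s$ under a
stronger smoothness condition, but Theorem~\ref{thm:lower}(b) shows that no
click-based method can do so for DC$^2$B. Recently, \cite{shibukawa} obtains a similar
rate for allocation problems, and \cite{ann} adds diversity to multinomial logit
bandits. Two simultaneous signals also appear in \cite{verma}, which uses auxiliary
feedback to reduce variance, and in \cite{winner}, which studies adversarial $m$-set
bandits. Unlike these works, we use one signal to control the nonlinearity of the other.

\textbf{Linear and Nonlinear Bandits.}
For linear bandits, upper bounds of order $d\sqrt{T\log T}$ are given in
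\cite{dong,feelgood}. \cite{lwz} shows that the logarithm is necessary when action sets
change, and our hard instances borrow its idea of revealing the parameter one scale at
a time. Moving the cost of nonlinearity into an additive term is due to
\cite{faury,abeille} for logistic bandits, and \cite{ridge} studies the burn-in period
of ridge bandits. Those results concern functions of a single linear form, which the
DC$^2$B reward is not when $s\ge2$. They also leave logarithmic factors undetermined.

\textbf{Proof Techniques.}
Our upper bound uses posterior matching~\cite{russo}, confidence sets defined by a
score equation~\cite{filippi}, the method of mixtures~\cite{abbasi}, and
down-weighting of uncertain observations~\cite{he}. It also discounts old data, as is
done for drifting parameters~\cite{russac}. Here the parameter is fixed, and
discounting serves to keep the confidence radius small. Our prior-free policy uses the
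soft form of optimism found in~\cite{feelgood}. Our lower bound combines the Gaussian
mixture argument of \cite{kakade} with the $\chi^2$-informativity method of
\cite{bayesrisk}.

\section{Problem Formulation}
We work in the model of \cite{dc2b}. Item $i$ has a feature vector $x_i\in\R^d$, the
user has an unknown vector $\theta\in\R^d$, and a \emph{super arm} $S$ is a set of $s$
items. Write $\sigma(z)=1/(1+e^{-z})$ and $\|v\|_A^2=v^\top Av$.

\textbf{Diversified Item Exposure:}
Item $i$ has quality $r_i=e^{\theta^\top x_i}$ and click probability
$p_i=\sigma(\theta^\top x_i)$. Let $D(S)=\det\big((x_i^\top x_j)_{i,j\in S}\big)$. For
a known $\alpha>0$, the value of $S$ is
\[
f_\theta(S)=D(S)\prod_{i\in S}p_ir_i^{2\alpha}
=D(S)\exp\Big(\sum_{i\in S}\varphi(\theta^\top x_i)\Big),
\qquad \varphi(z)=2\alpha z+\ln\sigma(z).
\]
Note that $2\alpha\le\varphi'\le2\alpha+1$ and $|\varphi''|\le1/4$. At trial $t$, a
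finite nonempty family $\bS_t$ of super arms is presented, and the agent selects
$S_t\in\bS_t$. The family may depend on $\theta$ and on the past. For example, it may
exclude the items already displayed. As in the regret analysis of \cite{dc2b}, we assume
\[
\|\theta\|_2\le1,\qquad\|x_i\|_2\le1,\qquad f_\theta(S)\le1\ \text{ for all }S\in\bS_t.
\]

\textbf{User Engagements:}
Let $\Hs_t$ consist of the agent's earlier actions and observations, together with
$\bS_1,\dots,\bS_t$. Conditionally on $(\theta,\Hs_t,S_t)$, the \emph{clicks}
$y_{t,i}$, $i\in S_t$, are independent Bernoulli variables with means $p_i$. The
\emph{reward} is $R_t=f_\theta(S_t)+\epsilon_t$, where conditionally
$\E e^{\lambda\epsilon_t}\le e^{\lambda^2/2}$ for all $\lambda\in\R$. This includes the
centered noise with $|\epsilon_t|\le1$ used in \cite{dc2b}. The noise may be correlated
with the clicks. The agent observes both signals, unless we say otherwise.

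Throughout, we use the quantities
\[
L=(2\alpha+1)\sqrt s,\qquad \Lambda=(2\alpha+1)s,\qquad K=1+\tfrac12\ln L,\qquad
\ell=\ln\big(e+\Lambda^2T/d^2\big).
\]
They satisfy $1\le L\le\Lambda\le L^2$ and $K,\ell\ge1$. All constants hidden in
$O$, $\Omega$, $\Theta$ and $\asymp$ are universal.

\begin{algorithm}[h]
\caption{Thompson sampling $\pi^{\rm TS}$}\label{alg:ts}
\begin{algorithmic}
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Observe $\bS_t$ and draw $\widehat\theta_t$ from the conditional law of $\theta$
given $\Hs_t$.
\STATE Display $S_t\in\arg\max_{S\in\bS_t}f_{\widehat\theta_t}(S)$ and record the feedback.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Parameter Inference}\label{sec:inf}
Algorithm~\ref{alg:ts} uses the exact posterior. This is also the policy to which the
argument of \cite{dc2b}, being based on \cite{russo}, refers. To analyze it, we build
confidence sets $\C_t$ from the history. The construction is given in
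Algorithm~\ref{alg:conf} and can be run alongside any policy. It maintains a positive
definite matrix $V_t$ and a function $Q_t(\vt)$, which measures how poorly a candidate
$\vt$ fits the data. We set $\beta=256(10d+4\ell)$.

Once $S_t$ is chosen, let $c_t$ maximize $f_\vt(S_t)$ over $\vt\in\C_t$, and define
\begin{equation}\label{eq:phi}
A_t=\sum_{i\in S_t}x_ix_i^\top,\qquad
\omega_t=\sqrt{2\beta\tr(V_t^{-1}A_t)},\qquad
\phi_t=e^{-L\omega_t}\,\nabla_\vt f_\vt(S_t)\big|_{\vt=c_t}.
\end{equation}
If $\C_t$ is empty, or if only clicks are observed, we set $\phi_t=0$ instead. The
number $L\omega_t$ bounds the uncertainty in $\ln f_\vt(S_t)$. Hence the reward
receives a substantial weight only after its linearization has become reliable. The two
signals are combined in one design matrix and one score:
\begin{equation}\label{eq:score}
B_t=A_t+\phi_t\phi_t^\top,\qquad
\zeta_t(\vt)=\sum_{i\in S_t}\big(y_{t,i}-\sigma(\vt^\top x_i)\big)x_i
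+\big(R_t-f_\vt(S_t)\big)\phi_t .
\end{equation}
The weight $\lambda_t$ and the gain $\gamma_t$ of the trial are
\begin{equation}\label{eq:gain}
\lambda_t=\frac1{\max\{1,\tr(V_t^{-1}B_t)\}},\qquad
\gamma_t=\lambda_t\tr(V_t^{-1}B_t)=\min\{1,\tr(V_t^{-1}B_t)\}.
\end{equation}
The trials are grouped into epochs, and the accumulated data are discounted at the end
of each epoch. The sets $\C_t$ are compact and all functions of $\vt$ are continuous,
so the maximizers we use exist and can be chosen measurably.

\begin{algorithm}[h]
\caption{Confidence sets from clicks and rewards}\label{alg:conf}
\begin{algorithmic}
\STATE Set $V_1=dI$, $Z_1(\cdot)=0$, $P_1(\cdot)=4d$, and
$\C_0=\{\vt:\|\vt\|_2\le1\}$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE $Q_t(\vt)\leftarrow P_t(\vt)+128\|Z_t(\vt)\|^2_{V_t^{-1}}$
\STATE $\C_t\leftarrow\{\vt\in\C_{t-1}:\ Q_t(\vt)\le\beta\text{ and }f_\vt(S)\le1
\text{ for all }S\in\bS_t\}$
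\STATE Observe $S_t$ and the feedback, and compute \eqref{eq:phi}--\eqref{eq:gain}.
\STATE $V_t^+\leftarrow V_t+\lambda_tB_t$,\quad $Z_t^+\leftarrow Z_t+\lambda_t\zeta_t$,\quad
$Q_t^+(\vt)\leftarrow P_t(\vt)+128\|Z_t^+(\vt)\|^2_{(V_t^+)^{-1}}$
\IF{the current epoch has total gain at least $4d$, or has $\lceil T/\ell\rceil$ trials}
\STATE Close the epoch, and set $(V_{t+1},Z_{t+1},P_{t+1})\leftarrow(V_t^+/4,\ 0,\ Q_t^+/2)$.
\ELSE
\STATE $(V_{t+1},Z_{t+1},P_{t+1})\leftarrow(V_t^+,\ Z_t^+,\ P_t)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}
The regret of a policy $\pi$ is
\[
\Reg(T,\pi)=\sum_{t=1}^T\E\Big[\max_{S\in\bS_t}f_\theta(S)-f_\theta(S_t)\Big].
\]
It is called Bayesian when the expectation includes a prior on $\theta$. It never
exceeds $T$. The upper bound rests on two lemmas, which are proved in
Appendix~\ref{app:upper}. Both hold for every policy, with both signals or with clicks only.

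\begin{lemma}\label{lem:valid}
Let $T\ge\ell$. Then $\sum_{t\le T}\gamma_t\le25d\ell$ always holds, and
\[
\sum_{t\le T}\E\,Q_t(\theta)\le2^{16}dT,\qquad
\sum_{t\le T}\Pr(\theta\notin\C_t)\le5d^2\ell .
\]
\end{lemma}

\begin{lemma}\label{lem:width}
For all $\vt,\vt'\in\C_t$,
\[
|f_\vt(S_t)-f_{\vt'}(S_t)|\le a_1\sqrt{\gamma_t\big(Q_t(\vt)+Q_t(\vt')\big)}+a_2\gamma_t,
\]
where $(a_1,a_2)=(2e,\,16\beta L^2/K^2)$ with both signals, and $(a_1,a_2)=(L,1)$ with
clicks only.
\end{lemma}

\begin{theorem}\label{thm:upper}
For all $d,s,T\ge1$, all $\alpha>0$ and every prior, the Bayesian regret satisfies
\begin{align*}
\text{\rm(a)}\quad&\Reg(T,\pi^{\rm TS})=O\Big(d\sqrt{T\ell}+\frac{L^2d^2}{K}+L^2d\Big)
&&\text{with both signals},\\
\text{\rm(b)}\quad&\Reg(T,\pi^{\rm TS})=O\big(Ld\sqrt{T\ell}\big)
&&\text{with clicks only}.
\end{align*}
In each case there is also a policy, which knows $T$ but uses no prior, whose regret
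obeys the same bound for every fixed $\theta$.
\end{theorem}

\begin{proof}
If $T<d^2\ell$, the regret is at most $T\le d\sqrt{T\ell}$. So assume $T\ge d^2\ell$,
which gives $T\ge\ell$ and $d^2\ell\le d\sqrt{T\ell}$. Let $\eta=a_1\sqrt{\ell/T}$ and
$a_3=a_1^2/(4\eta)+a_2$. By Lemma~\ref{lem:width} and the AM--GM inequality,
\begin{equation}\label{eq:amgm}
f_\vt(S_t)-f_{\vt'}(S_t)\le\eta Q_t(\vt)+\eta Q_t(\vt')+a_3\gamma_t
\qquad(\vt,\vt'\in\C_t).
\end{equation}
We claim that for both policies the expected regret at trial $t$ is at most
\begin{equation}\label{eq:trial}
2\eta\,\E Q_t(\theta)+a_3\E\gamma_t+2\Pr(\theta\notin\C_t).
\end{equation}

For Thompson sampling, $\widehat\theta_t$ and $\theta$ have the same law given $\Hs_t$,
and $\bS_t,\C_t,Q_t$ are determined by $\Hs_t$. Hence the expected regret at trial $t$
equals $\E[f_{\widehat\theta_t}(S_t)-f_\theta(S_t)]$. For the same reason,
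$f_{\widehat\theta_t}(S_t)\le1$ almost surely, $\E Q_t(\widehat\theta_t)=\E Q_t(\theta)$,
and $\Pr(\widehat\theta_t\notin\C_t)=\Pr(\theta\notin\C_t)$. Using \eqref{eq:amgm} when
both points lie in $\C_t$, and the bound $1$ otherwise, gives \eqref{eq:trial}.

The prior-free policy chooses $(\vt_t,S_t)$ to maximize $f_\vt(S)-\eta Q_t(\vt)$ over
$\C_t\times\bS_t$, and acts arbitrarily if $\C_t$ is empty. When $\theta\in\C_t$, this
choice and \eqref{eq:amgm} give
\[
\max_{S\in\bS_t}f_\theta(S)\le f_{\vt_t}(S_t)-\eta Q_t(\vt_t)+\eta Q_t(\theta)
\le f_\theta(S_t)+2\eta Q_t(\theta)+a_3\gamma_t .
\]
So \eqref{eq:trial} holds again.

Summing \eqref{eq:trial} with Lemma~\ref{lem:valid} bounds the regret by
\[
2^{17}\eta dT+25a_3d\ell+10d^2\ell=O\big(a_1d\sqrt{T\ell}+a_2d\ell\big).
\]
This proves (b). In case (a), $a_2d\ell=O(L^2d(d+\ell)\ell/K^2)$. Put $\tau=T/d^2\ge1$,
so that $\ell\le\ln(e+L^4\tau)$. If $\tau\le L^5$, then $\ell\le\ln(e+L^9)\le18K$, and
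thus $a_2d\ell=O(L^2d^2/K+L^2d)$. If $\tau>L^5$, then $\ell\le\ln(e+\tau^2)$, so
$\ell^{3/2}=O(\tau^{1/10})$ and
\[
L^2d(d+\ell)\ell\le2\tau^{2/5}d^2\ell^2=O(d^2\sqrt{\tau\ell})=O(d\sqrt{T\ell}).\qedhere
\]
\end{proof}

For $\alpha\ge1$, the bound \eqref{eq:old} has order $d\sqrt T(\alpha s+\ln dT)$. Since
$\min\{T,L^2d^2\}\le Ld\sqrt T$ and $L\le3\alpha s$, Theorem~\ref{thm:upper}(a) implies
\eqref{eq:old} at every horizon. Once $T\ge L^4d^2$, our bound is
$O(d\sqrt{T\ln(\Lambda T/d^2)})$. The factor $\alpha s+\ln dT$ is then replaced by the
square root of a logarithm, and the gain over \cite{clogb} is a factor of order at
least $\alpha\sqrt s$. The proof for Thompson sampling does not use the optimality of
the selected set. It therefore also covers any deterministic selection rule, such as
the greedy DPP search~\cite{greedy} used in \cite{dc2b}, with regret measured against
the same rule applied to the true $\theta$.

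\section{Lower Bounds}

\subsection{Instance Settings}\label{sec:inst}
Assume $\alpha\ge1$ and $d\ge\max\{2s,12\}$, and let $m=d-s-3\ge d/4$. An instance is
specified by integers $J,n\ge1$ and a number $\Delta>0$ with $16^J\Delta\le1/5$. Write
$\Delta_k=16^k\Delta$.

\textbf{Prior:}
Draw independent uniform \emph{digits} $\xi^1,\dots,\xi^J\in\{-1,1\}^m$, and set
\[
\mu=\frac1{\sqrt m}\sum_{k=1}^J4^{-k}\xi^k,\qquad
\theta=\big(0.9,\ \mu,\ -\|\mu\|_2^2,\ 0,\ 0_s\big)\in\R^d .
\]
Let $\mathcal M$ be the support of $\mu$. Each point of $\mathcal M$ has unique digits
and norm at most $1/3$. Hence $\|\theta\|_2^2\le0.81+\frac19+\frac1{81}<1$.

\textbf{Super Arms:}
Let $D=0.64^{s-1}(0.64+0.36s)$. This is the determinant of the $s\times s$ positive
definite matrix $0.64I+0.36\mathbf1\mathbf1^\top$, which has unit diagonal, so
$0.64^s\le D\le1$. Since $\alpha\ge1$, we have $e^{\varphi(-0.3)}<1/4$ and
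$e^{\varphi(0.48)}>1/0.64$. Thus some $z_\star\in[-0.3,0.48]$ satisfies
$De^{s\varphi(z_\star)}=1/4$. For $b\in\mathcal M$ and $1\le k\le J$, the super arm
$S(b,k)$ consists of the items
\[
x_j=\Big(\frac{z_\star-\Delta_k\|b\|_2^2}{0.9},\ 2\Delta_kb,\ \Delta_k,\ v,\ 0.8\,e_j\Big),
\qquad j=1,\dots,s,
\]
where $e_1,\dots,e_s$ is the standard basis of $\R^s$. The first three blocks have
total squared norm at most $(0.48/0.9)^2+\frac{13}{225}<0.36$. So we can choose the
scalar $v\ge0$ to make $\|x_j\|_2=1$. The Gram matrix is then
$0.64I+0.36\mathbf1\mathbf1^\top$. With $u=\Delta_k\|\mu-b\|_2^2\ge0$, we obtain
\[
\theta^\top x_j=z_\star-u,\qquad f_\theta(S(b,k))=\psi(u):=De^{s\varphi(z_\star-u)} .
\]
The bounds on $\varphi'$, together with $2\alpha s\ge\frac23\Lambda$, give for $u\ge0$
\begin{equation}\label{eq:psi}
\psi(0)=\tfrac14,\qquad\psi(u)\le\tfrac14e^{-2\Lambda u/3},\qquad
|\psi'(u)|\le\Lambda\psi(u).
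\end{equation}

\textbf{Trials and Feedback:}
There are $J$ stages of $n$ trials each. In stage $k$, the presented family consists of
all $S(b,k)$ such that $b$ and $\mu$ have the same first $k-1$ digits. It contains
$S(\mu,k)$, whose value is $1/4$. After trial $Jn$, a single fixed super arm is
presented. The reward takes the values $\pm1/2$, independently of the clicks, with
$\Pr(R_t=1/2)=1/2+f_\theta(S_t)$. Thus $|\epsilon_t|\le1$, and $f_\theta(S)\le1/4$ for
every $\theta$ in the support and every super arm. The instance therefore meets the
boundedness assumptions of \cite{dc2b} as well as ours.

\subsection{Results and Discussion}\label{sec:disc}
We need the following lemma, which is proved in Appendix~\ref{app:lower}. Let $I_y$ and
$I_R$ be the indicators that the clicks and the reward, respectively, are observed.

\begin{lemma}\label{lem:inst}
Let $N=\min\{T,Jn\}$ and $\varepsilon=\frac1{32}\min\{1,\Lambda\Delta\}$. On the above
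instance, the Bayesian regret of every policy is at least
\begin{align*}
\text{\rm(i)}\quad&(1-e^{-m/32})N\varepsilon,
&&\text{if }\ n\Delta^2\big(I_ys+I_R\Lambda^2\big)\le2^{-17}m^2;\\
\text{\rm(ii)}\quad&(1-Ne^{-m/32})N\varepsilon,
&&\text{if }\ n\Delta^2\big(I_ys+I_R\Lambda^2e^{-\Lambda\Delta/2}\big)\le2^{-17}m^2.
\end{align*}
\end{lemma}

\begin{theorem}\label{thm:lower}
There are universal constants $c,C_0>0$ with the following property. Let $\alpha\ge1$,
$d\ge\max\{2s,12\}$ and $T\ge1$. For each type of feedback there is an instance on which
the Bayesian regret of every policy is at least
\begin{align*}
\text{\rm(a)}\quad&c\min\{T,\ d\sqrt{T\ell}+L^2d^2/K\}
&&\text{with both signals, provided that }d\ge C_0K;\\
\text{\rm(b)}\quad&c\min\{T,\ Ld\sqrt{T\ell}\}&&\text{with clicks only};\\
\text{\rm(c)}\quad&c\min\{T,\ e^{c\min\{d,\alpha s\}}\}&&\text{with the reward only}.
\end{align*}
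\end{theorem}

\begin{proof}
\textbf{Step 1: the leading terms.}
Suppose that clicks are observed. Let $G^2=s+I_R\Lambda^2\in[1,2\Lambda^2]$, and choose
\[
Y=\max\Big\{\Lambda,\frac Gm\sqrt{T/\ell}\Big\}\ge3,\qquad\Delta=\frac{2^{-11}}Y,\qquad
J=\lceil\log_{16}Y\rceil,\qquad n=\lceil T/J\rceil .
\]
Then $16^J\Delta\le2^{-7}$ and $N=T$. Since $T/d^2\le Y^2\ell$, we have
$e^\ell\le e+Y^4\ell\le2Y^4e^{\ell/2}$. Hence $\ell\le10\ln Y\le28J$, and
\[
n\Delta^2G^2\le2^{-22}\Big(\frac TJ\cdot\frac{m^2\ell}T+\frac{G^2}{\Lambda^2}\Big)
\le30\cdot2^{-22}m^2\le2^{-17}m^2 .
\]
Lemma~\ref{lem:inst}(i) gives regret
$\Omega(T\Lambda\Delta)=\Omega(\min\{T,(\Lambda/G)d\sqrt{T\ell}\})$. With clicks only,
$\Lambda/G=L$, which proves (b). With both signals, $\Lambda/G\ge1/\sqrt2$, so the regret is
\begin{equation}\label{eq:lead}
\Omega\big(\min\{T,d\sqrt{T\ell}\}\big).
\end{equation}

\textbf{Step 2: the burn-in term.}
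We show a bound of $\Omega(\min\{T,L^2d^2/K\})$ with both signals. Let $L_0$ be a large
universal constant. If $L\le L_0$, the bound follows from \eqref{eq:lead}, because
$\min\{T,d\sqrt T\}\ge\min\{T,d^2\}$. If $L>L_0$, choose
\[
\Delta=\frac{4\ln L}\Lambda,\qquad J=\Big\lfloor\frac{\ln L}4\Big\rfloor,\qquad
n=\Big\lfloor\frac{2^{-22}L^2m^2}{\ln^2L}\Big\rfloor .
\]
For $L_0$ large enough, $J,n\ge1$ and $16^J\Delta\le4L^{-0.3}\ln L\le1/5$. Moreover,
$\Lambda^2e^{-\Lambda\Delta/2}=s$ and $2sn\Delta^2=32n\ln^2L/L^2\le2^{-17}m^2$. So
Lemma~\ref{lem:inst}(ii) applies. We have $N\le L^2m^2\le e^{4K}m^2$ and $m\ge C_0K/4$,
so $Ne^{-m/32}\le1/2$ when $C_0$ is large. The regret is therefore at least
$\min\{T,Jn\}/64$, where $Jn\asymp L^2d^2/K$. Taking the harder of the instances from
Steps 1 and 2 proves (a).

\textbf{Step 3: the reward alone.}
Choose $J=1$, $\Delta=1/80$ and $n=\lfloor c_1e^{\min\{d,\alpha s\}/160}\rfloor$, with a
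small universal $c_1\le1/2$. If $n=0$, only a constant lower bound is required, and it
follows from \eqref{eq:lead}. Otherwise, $\Lambda\ge2\alpha s$ gives
\[
n\Delta^2\Lambda^2e^{-\Lambda/160}\le c_1\Lambda^2e^{-\Lambda/320}\le2^{-17}
\]
for small $c_1$, and $m\ge d/4$ gives $ne^{-m/32}\le1/2$. Since $\Lambda\Delta\ge3/80$,
Lemma~\ref{lem:inst}(ii) yields regret $\Omega(\min\{T,n\})$, which is (c).
\end{proof}

When $d\ge C_0K$, the term $L^2d$ in Theorem~\ref{thm:upper} is $O(L^2d^2/K)$. Parts (a)
and (b) of the two theorems then match. They determine both the minimax regret and the
worst-case Bayesian regret of Thompson sampling. The choice $\Lambda\Delta=4\ln L$
explains the logarithm in the denominator of the burn-in term. The reward stops being
more informative than the clicks only when poor super arms fall short of the best by a
factor polynomial in $L$. Each such stage lasts about $L^2d^2/\ln^2L$ trials, and about
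$\ln L$ stages fit in the unit ball.

Theorem~\ref{thm:lower} also shows that \eqref{eq:old} needs both signals, unless
``sufficiently large $T$'' is allowed to mean exponentially large. With the reward
alone, take $\alpha=1$ and $s=d/2$. The regret is then linear up to $T=e^{\Omega(d)}$.
With clicks alone, take $s=1$, $d=12$ and $T=\lceil e^\alpha\rceil$. The regret is then
$\Omega(\alpha^{3/2}\sqrt T)$, whereas \eqref{eq:old} is $O(\alpha\sqrt T)$.

Our proofs use no lemma from \cite{dc2b}, and the argument there has a gap. It bounds
$|f_\theta(S)-f_{\theta'}(S)|$ by a multiple of $|(\theta-\theta')^\top\sum_{i\in S}x_i|$.
For the two items $(\pm0.6,0.8)$, with $\theta=(1,0)$ and $\theta'=0$, the second
quantity is zero and the first is not.

\section{Conclusion}
We have determined the optimal regret of the DC$^2$B model up to universal constants,
both with clicks alone and with clicks and rewards together, and shown that Thompson
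sampling attains it. With both signals, the polynomial cost of long lists and of a
large quality weight is additive. Several questions remain. First, our lower bounds do
not cover $\alpha<1$ or $s>d/2$, where the determinant may make learning easier.
Second, our guarantees are statistical. They do not apply to the variational posterior
implemented in \cite{dc2b}, and we do not give a polynomial-time policy with the same
regret. Finally, our constants are large, and we have not evaluated the methods empirically.

\appendix

\section{Proof of Lemma 1 and Lemma 2}\label{app:upper}

\subsection{Preliminaries}
We first record how the reward and the clicks vary with the parameter.

\begin{lemma}\label{lem:local}
Fix a super arm $S$. Let $A=\sum_{i\in S}x_ix_i^\top$ and
$F(\vt)=\sum_{i\in S}\varphi(\vt^\top x_i)$. For $\vt,\vt',c$ in the unit ball and
$\delta=\vt-\vt'$,
\begin{align}
|F(\vt)-F(\vt')|&\le L\|\delta\|_A,\label{eq:lip}\\
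|F(\vt)-F(\vt')-\nabla F(c)^\top\delta|
&\le\tfrac14\max\{\|\vt-c\|_A,\|\vt'-c\|_A\}\,\|\delta\|_A,\label{eq:rem}\\
\sum_{i\in S}\big(\sigma(\vt^\top x_i)-\sigma(\vt'^\top x_i)\big)x_i^\top\delta
&\ge\tfrac16\|\delta\|_A^2.\label{eq:click}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:lip} follows from $|\varphi'|\le2\alpha+1$ and
$\sum_i|x_i^\top\delta|\le\sqrt s\|\delta\|_A$. Next, let $\vt_r=\vt'+r\delta$. Since
$|\varphi''|\le1/4$, the left side of \eqref{eq:rem} is at most
\[
\int_0^1\sum_{i\in S}\tfrac14|(\vt_r-c)^\top x_i|\,|x_i^\top\delta|\,dr
\le\tfrac14\|\delta\|_A\int_0^1\|\vt_r-c\|_A\,dr,
\]
and convexity of $\|\cdot\|_A$ gives the claim. Inequality \eqref{eq:click} holds because
$\sigma'\ge1/6$ on $[-1,1]$.
\end{proof}

The next lemma bounds the diameter of the confidence sets. It is deterministic. We will
repeatedly use $\|\delta\|_A^2\le\tr(V^{-1}A)\|\delta\|_V^2$, valid for $A\succeq0$ and
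$V\succ0$.

\begin{lemma}\label{lem:diam}
For all $t$ and all $\vt,\vt'\in\C_t$, we have
$\|\vt-\vt'\|_{V_t}^2\le Q_t(\vt)+Q_t(\vt')$. Consequently,
$\|\vt-\vt'\|_{A_t}\le\omega_t$.
\end{lemma}
\begin{proof}
The consequence follows from $Q_t\le\beta$ on $\C_t$. Let $U_t$ be the value of $V$ at the
first trial of the epoch containing $t$, and write $\delta=\vt-\vt'$. We prove the lemma
by induction, together with
\begin{equation}\label{eq:start}
2\|\delta\|^2_{U_t}\le P_t(\vt)+P_t(\vt')\qquad(\vt,\vt'\in\C_t).
\end{equation}
Both statements hold at $t=1$, since $\|\delta\|_2\le2$. Suppose that they hold up to
trial $t$.

\textbf{Step 1:} We show that
\begin{equation}\label{eq:mono}
\delta^\top\big(\zeta_t(\vt')-\zeta_t(\vt)\big)\ge\tfrac18\|\delta\|^2_{B_t}
\qquad(\vt,\vt'\in\C_t).
\end{equation}
With clicks only, this follows from \eqref{eq:click}. With both signals, apply
Lemma~\ref{lem:local} to $S_t$. Put $g=\nabla F(c_t)$, $\bar f=f_{c_t}(S_t)\le1$ and
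$w=e^{-L\omega_t}\bar f$, so that $\phi_t=wg$. By \eqref{eq:lip}, the induction hypothesis
and the choice of $c_t$, we have $w\le f_\vt(S_t)\le\bar f$ on $\C_t$. The mean value
theorem for the exponential and \eqref{eq:rem} now give
\begin{equation}\label{eq:mvt}
f_\vt(S_t)-f_{\vt'}(S_t)=\tilde f\cdot(g^\top\delta+r),\qquad
\tilde f\in[w,\bar f],\qquad|r|\le\tfrac14\omega_t\|\delta\|_{A_t}.
\end{equation}
Using $a(a+r)\ge(a^2-r^2)/2$ and $w\omega_t^2\le\omega_t^2e^{-\omega_t}\le1$, we get
\[
(\phi_t^\top\delta)\big(f_\vt(S_t)-f_{\vt'}(S_t)\big)
\ge\tfrac12w\tilde f\big((g^\top\delta)^2-r^2\big)
\ge\tfrac12(\phi_t^\top\delta)^2-\tfrac1{32}\|\delta\|_{A_t}^2 .
\]
Adding \eqref{eq:click} proves \eqref{eq:mono}, because $\frac16-\frac1{32}\ge\frac18$.

\textbf{Step 2:} Step 1 applies equally to the earlier trials, and the confidence sets
are nested. So for $\vt,\vt'\in\C_t$ we may sum \eqref{eq:mono}, with the weights
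$\lambda$, over the current epoch up to trial $t$. This gives
\begin{align*}
\|\delta\|^2_{V_t^+}-\|\delta\|^2_{U_t}
&\le8\,\delta^\top\big(Z_t^+(\vt')-Z_t^+(\vt)\big)\\
&\le\tfrac12\|\delta\|^2_{V_t^+}+64\|Z_t^+(\vt)\|^2_{(V_t^+)^{-1}}
+64\|Z_t^+(\vt')\|^2_{(V_t^+)^{-1}} .
\end{align*}
By \eqref{eq:start}, it follows that $\|\delta\|^2_{V_t^+}\le Q_t^+(\vt)+Q_t^+(\vt')$. If
the epoch continues, this is the lemma at $t+1$, and \eqref{eq:start} is unchanged. If the
epoch closes, then $U_{t+1}=V_{t+1}=V_t^+/4$ and $Q_{t+1}=P_{t+1}=Q_t^+/2$. Both
statements again hold at $t+1$.
\end{proof}

\subsection{Proof of Lemma 1}
\textbf{Step 1: there are at most $5\ell$ epochs.}
For $M\succeq0$ we have $1+\tr M\le\det(I+M)\le e^{\tr M}$. Since $\gamma_t\in[0,1]$, this gives
\begin{equation}\label{eq:det}
\gamma_t\ln2\le\ln\det V_t^+-\ln\det V_t\le\gamma_t .
\end{equation}
Closing an epoch lowers $\ln\det V$ by $d\ln4$. Let $N_1$ count the closed epochs with
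total gain at least $4d$, and let $N_2$ count the other closed epochs. By \eqref{eq:det},
the net change of $\ln\det V$ is at least $d\ln4$ over an epoch of the first kind, and at
least $-d\ln4$ over one of the second kind.

On the other hand, $\|\phi_t\|_2\le\Lambda$, so $\tr B_t\le2\Lambda^2$ and
$\tr V_{T+1}\le d^2+2\Lambda^2T$. By the AM--GM inequality,
\[
(N_1-N_2)\,d\ln4\le\ln\frac{\det V_{T+1}}{\det V_1}
\le d\ln\Big(1+\frac{2\Lambda^2T}{d^2}\Big)\le2d\ell .
\]
Epochs of the second kind have $\lceil T/\ell\rceil$ trials, so $N_2\le\ell$. Hence
$N_1\le3\ell$, and there are at most $4\ell+1\le5\ell$ epochs. Each has total gain at most
$4d+1\le5d$. Therefore $\sum_t\gamma_t\le25d\ell$.

\textbf{Step 2: the score is small within each epoch.}
Condition on $(\theta,\Hs_t,S_t)$, which determines $B_t$, $\phi_t$ and $\lambda_t$. For
$v\in\R^d$, the Cauchy--Schwarz inequality, Hoeffding's lemma for the clicks, and the
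assumption on $\epsilon_t$ give
\[
\E\exp\big(v^\top\zeta_t(\theta)\big)
\le\Big(e^{\|v\|_{A_t}^2/2}\,e^{2(\phi_t^\top v)^2}\Big)^{1/2}\le e^{\|v\|^2_{B_t}} .
\]
Consider the $k$-th epoch. It begins at a stopping time, with some matrix $U$. Apply the
last inequality to $\lambda_tv$, and use $\lambda_t^2\le\lambda_t$. It shows that
$\exp(v^\top Z_t^+(\theta)-\|v\|^2_{V_t^+-U})$, stopped at the end of the epoch, is a
supermartingale started from $1$. Averaging over $v\sim\mathcal N(0,(2U)^{-1})$ shows that
the same is true of
\[
\Big(\frac{\det U}{\det V_t^+}\Big)^{1/2}
\exp\Big(\tfrac14\|Z_t^+(\theta)\|^2_{(V_t^+)^{-1}}\Big).
\]
By Ville's maximal inequality, this process ever exceeds $e^x$ with probability at most
$e^{-x}$. By \eqref{eq:det}, $\ln(\det V_t^+/\det U)\le5d$. Let $\Xi_k$ be the maximum of
$\|Z_t^+(\theta)\|^2_{(V_t^+)^{-1}}$ over the epoch, with $\Xi_k=0$ if the epoch never
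begins. Then, for $x\ge0$,
\begin{equation}\label{eq:tail}
\Pr(\Xi_k>10d+4x)\le e^{-x},\qquad\text{and so}\qquad\E\,\Xi_k\le14d .
\end{equation}

\textbf{Step 3: the errors do not accumulate.}
Define $q_0=8d$ and $q_k=q_{k-1}/2+128\,\Xi_k$. By induction on $k$, during epoch $k$ we
have $P_t(\theta)\le q_{k-1}/2$ and $Q_t(\theta),Q_t^+(\theta)\le q_k$. By \eqref{eq:tail}
and induction, $\E q_k\le3584d$. Each epoch has at most $\lceil T/\ell\rceil\le2T/\ell$
trials, so
\[
\sum_{t\le T}\E Q_t(\theta)\le\frac{2T}\ell\sum_{1\le k\le5\ell}\E q_k\le2^{16}dT .
\]
Finally, by \eqref{eq:tail}, all $\Xi_k$ are at most $10d+4\ell$ except with probability
$5\ell e^{-\ell}\le5\ell d^2/T$. On that event all $q_k$ are at most $\beta$. Since also
$f_\theta\le1$ on every $\bS_t$, we then have $\theta\in\C_t$ for all $t$. Summing the
failure probability over $t$ completes the proof.\qed

\subsection{Proof of Lemma 2}
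Let $W=|f_\vt(S_t)-f_{\vt'}(S_t)|\le1$, $\delta=\vt-\vt'$ and
$q=Q_t(\vt)+Q_t(\vt')\le2\beta$. Applying $(1+y)^2e^{-y}\le4/e$ with
$y=\frac12\ln L\ge0$ gives
\begin{equation}\label{eq:K}
4eL^{3/2}\le16L^2/K^2 .
\end{equation}
In particular, $a_2\ge1$ for both types of feedback, which settles the case $\gamma_t=1$.
If $\gamma_t<1$, then $\gamma_t=\tr(V_t^{-1}A_t)+\|\phi_t\|^2_{V_t^{-1}}$. By
Lemma~\ref{lem:diam}, both $\|\delta\|_{A_t}$ and $|\phi_t^\top\delta|$ are then at most
$\sqrt{\gamma_tq}$.

With clicks only, both values are at most $1$, so \eqref{eq:lip} gives
$W\le|F(\vt)-F(\vt')|\le L\sqrt{\gamma_tq}$.

With both signals, let $\nu=L\omega_t\le L\sqrt{2\beta\gamma_t}$. Since
$\bar fg=e^\nu\phi_t$, equation \eqref{eq:mvt} gives
\[
W\le e^\nu|\phi_t^\top\delta|+\tfrac14\omega_t\|\delta\|_{A_t}\le2e^\nu\sqrt{\gamma_tq}.
\]
There are three cases.
\begin{itemize}
\item If $\nu\le1$, then $W\le2e\sqrt{\gamma_tq}$.
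\item If $1<\nu\le K$, then $e^\nu\le e\sqrt L$. By \eqref{eq:K},
\[
W\le2e\sqrt L\,\nu\sqrt{2\beta\gamma_t}\le4eL^{3/2}\beta\gamma_t\le a_2\gamma_t .
\]
\item If $\nu>K$, then $W\le1\le\nu^2/K^2\le2L^2\beta\gamma_t/K^2\le a_2\gamma_t$.\qed
\end{itemize}

\section{Proof of Lemma 3}\label{app:lower}

\subsection{Preliminaries}
Part (ii) takes a union bound over all trials of all stages. We therefore need a bound on
the probability of a good guess that is exponentially small in $m$.

\begin{lemma}\label{lem:guess}
Let $\xi$ be uniform on $\{-1,1\}^m$. A learner observes a fixed finite number of bits
$o_1,o_2,\dots$. Before bit $i$, using the earlier bits and its own randomness, it selects
$h_i\in\R^m$ and a $1$-Lipschitz function $\rho_i:\R\to[\frac14,\frac34]$. Given $\xi$ and
the past, $o_i=1$ with probability $\rho_i(h_i^\top\xi)$. Suppose that
$\sum_i\|h_i\|_2^2\le2^{-12}m$ always holds. Then any guess in $\{-1,1\}^m$ made by the
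learner differs from $\xi$ in fewer than $m/4$ coordinates with probability at most
$e^{-m/32}$.
\end{lemma}
\begin{proof}
Fix the learner's randomness. For $v\in\R^m$, let $\mathsf P_v$ be the law of the bit
string $o$ when $\xi$ is replaced by $v$. Let $w\sim\mathcal N(0,16I)$ and
$\mathsf M=\E_w\mathsf P_w$. Shifting $w$ by $\xi$ and applying Jensen's inequality,
\[
\ln\mathsf M(o)=\ln\E_w\Big[\mathsf P_{\xi+w}(o)\,e^{-(m+2\xi^\top w)/32}\Big]
\ge\E_w\ln\mathsf P_{\xi+w}(o)-\frac m{32}.
\]
Factorize the likelihood over the bits, and apply Jensen's inequality to each factor:
\[
\frac{\mathsf P_\xi(o)}{\mathsf M(o)}\le e^{m/32}\prod_iX_i,\qquad
X_i=\E_w\frac{\mathsf P_\xi(o_i\mid o_{<i})}{\mathsf P_{\xi+w}(o_i\mid o_{<i})}.
\]
For $p,p'\in[\frac14,\frac34]$,
\[
\frac{p^2}{p'}+\frac{(1-p)^2}{1-p'}=1+\frac{(p-p')^2}{p'(1-p')}\le1+\tfrac{16}3(p-p')^2 .
\]
So, under $\mathsf P_\xi$, the conditional mean of $X_i$ given $o_{<i}$ is at most
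$1+\frac{16}3\E_w(h_i^\top w)^2\le\exp(\frac{256}3\|h_i\|_2^2)$. The partial products of
$X_i\exp(-\frac{256}3\|h_i\|_2^2)$ thus form a supermartingale. By the assumption on
$\sum_i\|h_i\|_2^2$,
\[
\E_{\mathsf M}\big[(\mathsf P_\xi/\mathsf M)^2\big]
=\E_{\mathsf P_\xi}\big[\mathsf P_\xi/\mathsf M\big]\le e^{m/32+m/48}\le e^{m/16}.
\]
If $o\sim\mathsf M$ were independent of $\xi$, the event in the lemma would have
probability at most $e^{-m/8}$, by Hoeffding's inequality. By the Cauchy--Schwarz
inequality, its true probability is at most $(e^{m/16}e^{-m/8})^{1/2}=e^{-m/32}$.
\end{proof}

\subsection{Proof of Lemma 3}
Suppose that $S(b,k)$ is displayed at a trial of stage $k$. Call the trial a \emph{hit} if
the $k$-th digit of $b$ differs from $\xi^k$ in fewer than $m/4$ coordinates, and a
\emph{miss} otherwise.

\textbf{Step 1: each miss costs at least $\varepsilon$.}
The first $k-1$ digits of $b$ and $\mu$ agree. So in each coordinate $j$ where their
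$k$-th digits differ,
\[
\sqrt m\,|\mu_j-b_j|\ge2\cdot4^{-k}-\sum_{i>k}2\cdot4^{-i}=\tfrac43\cdot4^{-k}.
\]
Hence a miss has $u=\Delta_k\|\mu-b\|_2^2\ge4\Delta/9$. By \eqref{eq:psi},
\begin{equation}\label{eq:flat}
\psi(u)\le\tfrac14e^{-\Lambda\Delta/4}\quad\text{and}\quad
|\psi'(u)|\le\Lambda e^{-\Lambda\Delta/4}\qquad\text{for all }u\ge4\Delta/9 .
\end{equation}
The regret of a miss is therefore at least $\frac14(1-e^{-\Lambda\Delta/4})\ge\varepsilon$.

\textbf{Step 2: the feedback depends on each digit through a linear form.}
Fix a trial $t\le N$, in stage $k$, and condition on all digits except $\xi=\xi^k$. The
families presented up to trial $t$ are then fixed. Consider an earlier trial, in stage
$k'\le k$, at which $S(b,k')$ is displayed. We can write
$\sqrt m(\mu_j-b_j)=4^{-k}\xi_j+r_j$, where $r_j$ is determined by $b$ and the other
digits, and $|r_j|\le\frac83\cdot4^{-k'}$. Since $\xi_j^2=1$,
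\[
u=\frac{\Delta_{k'}}m\sum_{j=1}^m(4^{-k}\xi_j+r_j)^2=u_0+h^\top\xi,\qquad
|h_j|\le\frac{16\Delta}{3m}\,4^{k'-k},
\]
where $u_0$ and $h$ are also determined by $b$ and the other digits. Summing over the
trials before $t$,
\begin{equation}\label{eq:budget}
\sum\|h\|_2^2\le n\cdot\frac{256\Delta^2}{9m}\cdot\frac{16}{15}\le\frac{31n\Delta^2}m .
\end{equation}

\textbf{Step 3: proof of (i).}
Each click is a bit with mean $\sigma(z_\star-u)$. This mean lies in $[\frac14,\frac34]$,
because $|z_\star-u|=|\theta^\top x_j|\le1$. Clipping to that interval extends it to a
$1$-Lipschitz function of $u\in\R$. The reward is a bit with mean
$\frac12+\psi(\max\{u,0\})\in[\frac12,\frac34]$, which is $\Lambda$-Lipschitz in $u$. For
each observed bit, let $h_i$ be $h$ times the corresponding Lipschitz constant. The
observations then have the form required by Lemma~\ref{lem:guess}. By \eqref{eq:budget},
\[
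\sum_i\|h_i\|_2^2\le\frac{31n\Delta^2}m\big(I_ys+I_R\Lambda^2\big)\le2^{-12}m .
\]
Take as the guess the $k$-th digit of the point $b$ chosen at trial $t$. It follows that
trial $t$ is a hit with probability at most $e^{-m/32}$. Step 1 now gives (i).

\textbf{Step 4: proof of (ii).}
Consider an auxiliary environment in which the mean reward is $\psi(\max\{u,4\Delta/9\})$
and everything else is unchanged. By \eqref{eq:flat}, this function is
$\Lambda e^{-\Lambda\Delta/4}$-Lipschitz. Under the hypothesis of (ii), the argument of
Step 3 shows that each trial in the auxiliary environment is a hit with probability at
most $e^{-m/32}$. So its first $N$ trials are all misses with probability at least
$1-Ne^{-m/32}$.

By Step 1, the feedback of a miss has the same law in the two environments. Hence, for
each $\theta$, every history consisting only of misses has the same probability in both.
The first $N$ trials in the true environment are therefore all misses with probability at
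least $1-Ne^{-m/32}$. On that event the regret is at least $N\varepsilon$.\qed

\end{document}
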